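# Grid Methods for the Ball Avoidance Problem in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ balls and a tetrahedron in general position in $R^3$ be given. We show that after a set-up of expected time $O(n^{2-\varepsilon'})$ in real arithmetic, where $\varepsilon'>0$ is an absolute constant, exactly uniform points in the uncovered part of the tetrahedron can be generated in constant expected time each. The same set-up time suffices to decide whether anything is uncovered, and to find a largest empty ball with center in the tetrahedron. The method rests on a structure theorem: in a simplicial 4-polytope with $n$ vertices, all but $O(n^{2-\varepsilon})$ edges lie in exactly four facets, for an absolute $\varepsilon>0$. A Dirichlet tessellation of nearly quadratic size therefore consists mostly of rectangular grids, which can be found and stored without listing their entries.

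## 1. Introduction

An avoidance problem asks for a uniform point in a set $A$ outside a union of given sets. Devroye (1986) studied this problem for circles with a directory of grid rectangles, and showed that a fixed grid can perform very badly when little room is left. One remedy that he mentions is the Dirichlet tessellation (Green and Sibson, 1978; Lotwick, 1982), which has linear size in the plane.

In $R^3$ this remedy is expensive. The tessellation of $n$ balls (their power diagram) takes quadratic time and space in the worst case (Aurenhammer, 1987), and the uncovered set can itself have quadratically many components (Edelsbrunner and Pach, 2024). Better bounds are known when the tessellation is small (Chan, Snoeyink and Yap, 1997), as it is for points of small spread (Erickson, 2005). The lower bounds of Erickson (1999) for related convex hull problems are tight in odd dimensions, but leave a gap in dimension four, the one that matters here. We know of no earlier worst-case bound $O(n^{2-\varepsilon})$, even for deciding whether the balls cover $A$.

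We will see that a large tessellation contains grids of its own. For inputs in general position, we obtain three results:

1. Apart from $O(K^2n^{2-\varepsilon})$ exceptions, every facet of the convex hull of $n$ points of $R^4$ is the center of a $(2K+1)\times(2K+1)$ grid of facets (Theorem 1).
2. A directory describing all the facets can be set up in expected time $O(n^{2-\varepsilon'})$ (Theorem 2).
3. The ball avoidance problem in a tetrahedron can be solved with expected set-up time $O(n^{2-\varepsilon'})$ and constant expected time per point, however small the (positive) uncovered volume is (Theorem 3).

Real arithmetic, comparisons, uniform random variates and table look-ups have unit cost. Expectations refer to the randomness of the algorithm only, and the output is always exact.

The following symbols are used throughout:

| | |
|---|---|
| $P$ | set of $n$ points of $R^4$, no five on a hyperplane |
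| $[vwxyz]$ | determinant of five points, where $x$ is identified with $(x,1)\in R^5$ |
| $t(n)$ | largest number of edge-disjoint triangles for a set of at most $n$ points |
| $F_{ij}$ | entry of a grid |
| $A$ | tetrahedron of $R^3$ |

A *form* is a linear function on $R^5$. A subset of $P$ is a *face* if some form vanishes on it and is positive on the rest of $P$. Faces with 2, 3 and 4 points are called *edges*, *triangles* and *facets*. The facets containing an edge form a cycle around it, whose length is the *degree* of the edge. The link of a vertex is a planar graph, so a vertex lies in at most $2n$ facets. By Euler's formula there are fewer facets than edges.

## 2. Edge-Disjoint Triangles

Bounding $t(n)$ is the convex case of a question of Kalai on almost disjoint triangles (see Károlyi and Solymosi, 2002). We start with a weak estimate, which the next section turns into a power saving.

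**Lemma 1:** $t(n)=o(n^2)$.

**Proof of Lemma 1:**

Suppose that, along a sequence of $n$, the set $P$ has $\delta n^2$ or more edge-disjoint triangles, where $0<\delta<1$. We pass to subsequences freely.

Random points are independent and uniform on $P$ unless defined otherwise, and densities are relative to the uniform law. An event is *negligible* if its probability tends to 0. It remains negligible for tuples of bounded density. Coincidences between points will be negligible and are ignored. A *random triangle* $(a,b,c)$ is a uniform member of our family, in random order. Each of its three pairs has density at most $1/\delta$.

In Step 2, each point $a$ receives a *mate* $a'\ne a$. Call a partition of $P$ *$\gamma$-fine* if, for every linear function of $a$ or of $a\wedge a'$, the parts on which its sign is not constant hold at most $\gamma n$ points in all. Before mates are chosen, only functions of $a$ are considered. The partition theorem of Matoušek (1992), applied to the points $(a,a\wedge a')\in R^{15}$, gives such a partition with all parts of size at least $n/r$, where $r$ depends only on $\gamma$.

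A *copy* $a^*$ of $a$ is a uniform point of the part containing $a$. Replacing an entry of a tuple by a copy preserves a bound on its density. Adjoining a copy multiplies the bound by at most $r$. Moreover:

(1) If a determinant is formed from a tuple of density at most $D$, then replacing one entry $a$ by a copy, or $aa'$ by a copy and its mate, changes the sign with probability at most $D\gamma$.

*Step 1: a stable set of pairs.* Let $E_\theta$ consist of the pairs $ab$ for which some form vanishes at $a$ and $b$ and is positive at all but $\theta n$ points. We may assume that the proportion of pairs in $E_{1/j}$ converges for each $j$. Let $\theta_n\ge2/n$ tend to 0 so slowly that the proportion in $E=E_{\theta_n}$ tends to the infimum of these limits. The set $E$ contains every edge. We claim:

(2) For small enough $\gamma$, the upper limit of $\Pr(ab\in E,\ a^*b\notin E)$ is as small as we please.

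Choose $\theta$ so that $E_\theta\setminus E$ has small limiting proportion, and add $k$ random points to a pair. Outside a negligible event, a pair of $E$ is an edge of the resulting $k+2$ points. For large $k$, a pair outside $E_\theta$ is an edge with uniformly small probability, because the $k$ points are likely to meet every halfspace holding $\theta n$ points (Haussler and Welzl, 1987). Being an edge depends only on signs of determinants. By (1), these all survive the change from $a$ to $a^*$ with probability at least $1-k^4\gamma$. This proves (2). The roles of $a$ and $a^*$ in (2) can be exchanged.

*Step 2: mates.* Let $a',b'$ be copies of random points $a,b$, and let $y,z$ be two more random points. By (1) and (2), outside an event of small probability, $ab\in E$ implies the following:

- $ab$, $a'b$, $ab'$ and $a'b'$ are edges of these six points;
- the hyperplane $bb'yz$ does not separate $a$ from $a'$, and $aa'yz$ does not separate $b$ from $b'$.

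Then $aa'bb'$ does not separate $y$ from $z$. Otherwise a positive combination of $y,z$ would equal $p+q$, with $p\in\operatorname{span}(a,a')$ and $q\in\operatorname{span}(b,b')$. By the second property, $p$ and $q$ each have a negative coefficient, say at $a'$ and $b'$. The form of the edge $ab$ is then negative at $p+q$ but positive at $y$ and $z$, which is impossible.

Choose a copy $a'$ independently for every $a$, fix a favorable outcome, and let $\gamma\to0$ slowly with $n$. This defines the mates, and we may include in "favorable" that $a'=b'$ is negligible. For $ab\in E$ put $H_{ab}=H_{ba}=\pm[aa'bb'\,\cdot\,]$, with the sign that makes it positive more often than negative. Then:

(3) The event that $ab\in E$ and $H_{ab}(y)\le0$ is negligible.

We will also use a crossing rule. Suppose that $H_{pq}$ is positive at $s,z,w$, and $H_{ps}$ is positive at $q,z,w$.

(4) If $pp'qs$ separates $z$ from $w$, then a positive combination of $z,w$ equals a positive combination of $q,s$ modulo $\operatorname{span}(p,p')$. In particular, $pp'zw$ separates $q$ from $s$.

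Indeed, separation gives such a relation with unknown coefficients at $q$ and $s$, and the two forms show that these are positive.

*Step 3: the vertices of a triangle look alike from its third vertex.* Let $(a,b,c)$ be a random triangle and $z,w$ random points. We show that the following event is negligible:

$$\mathcal B:\quad cz,cw\in E,\ \text{ and } cc'zw \text{ separates } a \text{ from } b.$$

Suppose that $\Pr(\mathcal B)\ge\beta>0$. Let $x,y$ be independent copies of $b$ in a $\gamma_1$-fine partition, and let $s$ be a copy of $c$ in a $\gamma_2$-fine partition. Consider the conditions

(i) $[cc'bxz]>0>[cc'byz]$;

(ii) $[bb'csz]$ and $[bb'cc'z]$ have opposite signs.

For fixed $c,z$, the sign of $[cc'bxz]$ is antisymmetric in $b,x$, and so defines a tournament on each part. In a tournament on $m$ points, at most $2\kappa m+1$ points have outdegree below $\kappa m$, and likewise for indegrees. The same applies to $[bb'csz]$ as a function of $c,s$. So, outside an event of probability $8\kappa/\delta+o(1)$, each of $x,y,s$ satisfies its condition with conditional probability at least $\kappa$, given $a,b,c,z,w$. Take $\kappa=\beta\delta/16$. Then $\mathcal B$, (i) and (ii) hold together with probability at least $\beta\kappa^3/2-o(1)$, whatever the partitions are.

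Choose $\gamma_1$ small, and then $\gamma_2$ much smaller. By (1) and (2), we can add the following conditions and keep the probability bounded away from zero:

(iii) $cx,cy,sx,sy\in E$;

(iv) $cc'zw$ separates $b$ from neither $x$ nor $y$;

(v) $[bb'csz]$ and $[bb'csc']$ keep their signs when $bb'$ is replaced by $xx'$ or $yy'$;

(vi) for $p\in\{x,y\}$ and $q\in\{a,b\}$, the hyperplane $pp'zq$ does not separate $c$ from $s$.

For (vi), note that $(p,q,c,z)$ has density at most $r(\gamma_1)/\delta$. Every triple among $a,b,c,x,y,s,z,w$ other than $\{a,b,c\}$ has bounded density. By (3), we may assume that all values of the forms $H$ belonging to such triples are positive.

By $\mathcal B$ and (4), a positive combination of $a,b$ equals one of $z,w$ modulo $\operatorname{span}(c,c')$. This relation gives $H_{ca}(b)>0$ and $H_{cb}(a)>0$. By (iv) and (4), the form $[cc'bx\,\cdot\,]$ has the same sign at $z$ and $w$, and the relation gives it that sign at $a$. The same holds for $y$. Hence, by (i), $x$ and $y$ lie on opposite sides of $cc'ab$.

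One of them, say $y$, lies on the side opposite to $s$. So a positive combination of $s,y$ equals

$$\lambda_1a+\lambda_2b+\lambda_3c'+\lambda_4c .$$

Applying $H_{cb}$, $H_{ca}$ and the form of the triangle $abc$ shows that $\lambda_1,\lambda_2,\lambda_3>0$.

On the other hand, $H_{bc}$ is positive at $s$ and $z$. By (ii), $[bb'csc']=-[bb'cc's]$ therefore has the sign of $[bb'csz]$. By (v), the form $[yy'cs\,\cdot\,]$ has the same sign at $c'$ and $z$. By (vi) and (4), it has that sign at $a$ and $b$ too. As it vanishes at $s$, $y$ and $c$, this contradicts the last display.

*Step 4: a parity argument.* Fix a partition, with parameter $r$, for which the upper limit in (2) is below $\delta^2/1000$. Put $\theta=\delta^2/(1000r)$.

Replace the vertices of a random triangle by copies in another, much finer partition, and call these $a,b,c$. The pairs still have density at most $1/\delta$, and now the triple has bounded density. By (1) and (2), $\mathcal B$ has arbitrarily small probability for the new triple. Thus (2), (3) and Markov's inequality show that, with probability at least $9/10$, the following hold for every ordering of $a,b,c$:

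- $ca\in E$ and $H_{ca}(b)>0$;
- apart from at most $\theta n$ *exceptional* points, all $x$ with $cx\in E$ lie on one side of $cc'ab$ and have $H_{ca}(x),H_{cb}(x),H_{cx}(a),H_{cx}(b)>0$.

The six points $a,a',b,b',c,c'$ satisfy a relation $u_a+u_b+u_c=0$, where $u_a\in\operatorname{span}(a,a')$ and so on, and no coefficient is zero. Both $H_{ca}$ and $H_{cb}$ vanish at $u_a$, so $a,b,u_a$ is a basis modulo $\operatorname{span}(c,c')$. In this basis, a non-exceptional $x$ has two positive coordinates and a third of constant sign. Since $H_{cx}(x)=0$, the value $H_{cx}(u_a)$ has a constant sign $\sigma_c$, and $H_{cx}(u_b)$ has sign $-\sigma_c$.

Define $\sigma_a$ and $\sigma_b$ cyclically. Two of the three signs agree. If $\sigma_b=\sigma_c$, then $u_a$ has opposite signs under the forms $H_{bx}$ and $H_{cx}$. Rescale $u_a$ to $a'-\lambda a$, and put $\rho_a(b,x)=H_{bx}(a')/H_{bx}(a)$, or 0 if this is undefined. By symmetry, with probability at least $9/60>1/7$, the two properties above hold and

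(5) $\rho_a(b,x)>\lambda$ for all non-exceptional $x$ with $bx\in E$, and $\rho_a(c,x)<\lambda$ for all non-exceptional $x$ with $cx\in E$.

Let $\Lambda(a,b)$ be the largest $\ell\le\infty$ such that at most $\theta n$ points $x$ have $bx\in E$ and $\rho_a(b,x)<\ell$. Under (5), $\Lambda(a,b)\ge\lambda$.

Let $b^*$ be a copy of $b$ in the partition fixed at the start of this step. At most a proportion $\delta/14$ of all pairs $(a,b)$ have $\Pr(\Lambda(a,b^*)\ge\Lambda(a,b))<\delta/14$, and these pairs have probability at most $1/14$. So (5) and $\Lambda(a,b^*)\ge\lambda$ hold together with probability at least $\delta/196$. In that case one of three events occurs:

- $bc\in E$ but $b^*c\notin E$;
- $b^*$ is exceptional for $c$;
- $b^*c\in E$ and $\rho_a(b^*,c)<\Lambda(a,b^*)$.

Their probabilities are at most $\delta/1000$, $r\theta$ and $r\theta/\delta$, the last because $(a,b^*,c)$ has density at most $r/\delta$. The sum is at most $3\delta/1000<\delta/196$, a contradiction. ∎

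## 3. Grids on the Convex Hull

Take two sequences $(a_i)$ and $(b_j)$ of points, all distinct, and put

$$F_{ij}=\{a_i,a_{i+1},b_j,b_{j+1}\}.$$

If every $F_{ij}$ is a facet, we call this array a *grid*. Its first and last rows and columns are the *border*, and the other entries are *inner*. A facet is *$K$-central* if it is the entry $F_{00}$ of a grid with $|i|,|j|\le K$.

Two facets are *$K$-near* if one is reached from the other by at most $K$ steps around an edge, followed by at most $K$ steps around another edge. This relation is symmetric, and each facet is $K$-near to $O(K^2)$ others.

**Lemma 2:** *All but $O(t(n))$ edges have degree four. For $K\ge1$, all but $O(K^2t(n))$ facets are $K$-central.*

**Proof of Lemma 2:**

Call the edges of a maximal edge-disjoint family of triangles *heavy*. Every triangle has a heavy edge. By planarity of the link, a vertex with $d$ heavy edges is the common end of two heavy edges in at most $3d$ triangles. So all but $O(t(n))$ facets have exactly one heavy edge in each of their triangles. Such a facet has exactly two heavy edges, which are opposite, and we call it *regular*.

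If $ab$ is not heavy and all its facets are regular, the vertices of its link are joined by heavy edges alternately to $a$ and to $b$. Its degree is then even, hence at least four. Since there are fewer facets than edges, the degrees of the non-heavy edges sum to at most four times their number plus $O(t(n))$. Thus only $O(t(n))$ edges have degree other than four. Declare these heavy as well. There are still $O(t(n))$ irregular facets.

Discard the facets that are $K$-near to an irregular facet or contain a heavy edge of degree below $2K+2$. There are $O(K^2t(n))$ of them. Let $F_{00}$ be any other facet, with heavy edges $a_0a_1$ and $b_0b_1$. Walking around $b_0b_1$ gives the facets $F_{i0}$.

Given the $F_{ij}$ for one $j$, step around each $a_ia_{i+1}$ to the next facet $\{a_i,a_{i+1},b_{j+1},x_i\}$. The edge $a_ib_{j+1}$ is not heavy, so its link is a 4-cycle. This cycle contains the walk $x_{i-1},a_{i-1},b_j,a_{i+1},x_i$, which forces $x_{i-1}=x_i$. Call the common point $b_{j+2}$. Continuing in both directions builds the grid. ∎

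We now apply Lemmas 1 and 2 to a random sample of bounded size. Given a probability measure $\mu$ on $P$, define the *cost* of a box $X\times Y\times Z\subseteq P^3$ as $(\mu(X)\mu(Y)\mu(Z))^{2/3}$.

**Lemma 3:** *For every $\eta>0$ there is an $N$ with the following property. If $\mu$ gives each point mass at most $1/N$, then the ordered triangles of $P$ can be covered by at most $N$ boxes of total cost at most $\eta$.*

**Proof of Lemma 3:**

We choose $M$, then $K$, then $s$ large, and let $N$ be a large multiple of $s^2$. Terms $o(\cdot)$ refer to $s\to\infty$ and are uniform in $P$ and $\mu$. Let $R$ contain five fixed points of $P$, and each other point $x$ independently with probability $s\mu(x)$.

*Conflict sets.* Put the origin inside the simplex of the five fixed points. The facets of $R$ are the vertices of its polar polytope, and we order them by a fixed generic linear function. With a facet $F$ of $R$ associate at most 20 facets: its four neighbors and, for every $\sigma\subseteq F$, the lowest facet $G_\sigma$ containing $\sigma$. Let $W(F)$ be the set of points of $P$ on or beyond at least one of them.

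A supporting hyperplane of a triangle of $P$ is a point of the polar of $R$. Triangulate the polar by coning each face from its lowest vertex. Our point is then a convex combination of vertices $G_\sigma$ belonging to a single $F$. So each of the triangle's three points is on or beyond some $G_\sigma$ with $\sigma\subseteq F$. Assign the triangle to this $F$.

We bound the sets $W(F)$ by the method of Clarkson and Shor (1989). A given facet with given associates occurs exactly when their at most 80 vertices are in $R$ and no point beyond them is. Its probability is therefore at most a constant times $e^{-s\mu(W(F))/2}$ times its probability at sampling rate $s/2$. At that rate the expected number of facets is $O(s^2)$. Hence

$$\mathbf E\sum_F\big(s\mu(W(F))\big)^3=O(s^2).\tag{6}$$

*Odd points.* Call $x\notin R$ *odd* for an edge of $R$ of degree four if it is beyond one or three of that edge's facets. Let $\psi(x)$ count the edges for which $x$ is odd. In $R\cup\{x\}$, each such edge has degree five or three and has $x$ in its link. Thus $\mathbf E\sum_{x\notin R}s\mu(x)\psi(x)$ is at most five times the expected number of edges of $R$ of degree three or five. By Lemmas 1 and 2,

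$$\mathbf E\sum_{x\notin R}\mu(x)\psi(x)=o(s).\tag{7}$$

By Markov's inequality we can fix an $R$ of size $O(s)$ for which the sums in (6) and (7) are at most four times their means.

*The boxes.* Call $F$ *good* if it is $K$-central in $R$ and $\mu(W(F))\le M/s$. For every other $F$ we use the box $W(F)^3$. By (6) and Lemmas 1 and 2, these boxes cost $O(1/M)+o(1)$ in all.

Fix a grid around each good $F$. Let $Z(F)$ consist of the points of $W(F)$ that are in $R$ or are odd for an edge whose four facets belong to this grid. Each edge occurs in $O(K^2)$ of the grids, so $\sum_F\mu(Z(F))=o(s)$. We use the box $Z(F)\times W(F)\times W(F)$ and its permutations. By concavity, their total cost is at most

$$O(s^2)^{1/3}\big(M^2s^{-2}o(s)\big)^{2/3}=o(1).$$

For each edge of degree at least $K$, cut the cycle of facets around it into as few blocks of at most $K$ consecutive facets as possible. There are $O(s^2/K)$ blocks. In each block containing good facets, choose a good representative $F^*$, and let $U$ be the union of the $W(F)$ over the good facets of the block. We use $W(F^*)\times W(F^*)\times U$ and its permutations. These cost

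$$O(s^2/K)\,(KM^3/s^3)^{2/3}=O(M^2K^{-1/3}).$$

We have $O(s^2)$ boxes, and their total cost can be made smaller than $\eta$.

*The boxes cover.* It remains to treat a triangle that is assigned to a good $F=F_{00}$ and has no point in $Z(F)$. Let $F^*$ and $F^{**}$ be the representatives of the blocks of $F$ around $a_0a_1$ and $b_0b_1$. We claim that each point $x$ of the triangle is in $W(F^*)$ or $W(F^{**})$. Two of the three points are then in the same set, and the triangle is covered.

Let $x$ be beyond $G_\sigma$, with $\sigma\subseteq F$. If $\sigma$ is contained in $a_0a_1$ or $b_0b_1$, the claim is immediate. Otherwise $G_\sigma=F_{ij}$ with $|i|,|j|\le1$.

Consider the 0–1 matrix recording which facets of the grid $x$ is beyond. Every $2\times2$ block of adjacent entries has an even sum, since $x\notin Z(F)$. No such block is a checkerboard, since the facets that $x$ is beyond are consecutive around any edge. So the matrix depends only on $i$ or only on $j$. In the first case $x$ is beyond $F^*$ or one of its neighbors, and in the second the same holds for $F^{**}$. ∎

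**Theorem 1:** *There is an absolute constant $\varepsilon>0$ such that $t(n)=O(n^{2-\varepsilon})$. For $n$ points of $R^4$ in general position, all but $O(n^{2-\varepsilon})$ edges of the convex hull have degree four, and for every $K\ge1$, all but $O(K^2n^{2-\varepsilon})$ facets are $K$-central.*

A small perturbation extends this to every simplicial 4-polytope. The induction below, on the product of three sizes, is in the spirit of Gowers and Long (2021).

**Proof of Theorem 1:**

Take $N$ from Lemma 3 with $\eta=1/18$. The products $w=\mu(X)\mu(Y)\mu(Z)$ of the boxes satisfy $\sum(27w)^{2/3}\le1/2$. By Hölder's inequality there is a $p\in(1/2,2/3)$, depending only on $N$, with

$$\sum(27w)^p\le N^{1-3p/2}\,2^{-3p/2}<1 .$$

We show by induction on $V=|P_1||P_2||P_3|$ that a box $P_1\times P_2\times P_3$ holds at most $NV^p$ edge-disjoint triangles.

If some side is smaller than $N$, say $|P_1|<N$, the number is at most $N\min(|P_2|,|P_3|)\le NV^{1/2}$. Otherwise, let $\mu$ be the average of the uniform measures on the three sides, and intersect the boxes of Lemma 3 with our box. The intersections have sizes at most $27wV<V$. Together they hold at most $N\sum(27wV)^p\le NV^p$ of the triangles.

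Thus $t(n)\le Nn^{3p}$. Put $\varepsilon=2-3p$ and apply Lemma 2. ∎

## 4. Setting Up the Directory

A grid is stored by its two sequences. A *directory* consists of a list of facets and a list of grids, such that every facet is either listed or an inner entry of exactly one grid, but not both. All border entries are listed. Put $m=n^{\varepsilon/3}$ and $K=\lceil m\log n\rceil$. We need two known tools.

**(Q)** A sequence of $q$ ray shooting or linear programming queries on an intersection of $n$ halfspaces of $R^4$ can be answered in time $O\big((n+q+(nq)^{2/3})n^\gamma\big)$, for any fixed $\gamma>0$ (Chan, 1996). In the polar polytope, passing from a facet to a neighbor is one such query.

**(R)** Fix a Boolean combination of polynomial inequalities in two tuples of reals. Given two lists of $O(K)$ tuples, the pairs that satisfy it can be partitioned into products $X\times Y$, in time and total size $O(K^{2-c})$. Here $c>0$ depends only on the condition. This follows from semialgebraic range searching (Agarwal and Matoušek, 1994). Chazelle, Edelsbrunner, Guibas and Sharir (1993) handled pairs of edges in a similar implicit way to compute widths.

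**Theorem 2:** *There is an absolute constant $\varepsilon'>0$ such that a directory for $n$ points of $R^4$ in general position can be constructed in expected time $O(n^{2-\varepsilon'})$. Its grids have sides at most $2K+1$. The expected numbers of listed facets and of grids are $O((n^2/m)\log^2n)$ and $O(n^2/m^2)$.*

**Proof of Theorem 2:**

*A spanning tree.* With $n$ queries, find the vertices of the hull and a facet at each. Fix a generic height function. Every vertex $x$ but the lowest needs a lower neighbor. If its facet contains none, let $h$ be the form of that facet and let $g$ be the height above $x$. Increase $\tau$ from 0 until $h+\tau g$ vanishes at a new point. This takes one query, and the point found is a lower neighbor. We obtain a spanning tree made of edges.

*Candidates.* Put each vertex in a set $S$ independently with probability $1/m$. List all facets that meet $S$, by searching around each vertex of $S$. This takes $O(n^2/m)$ queries on average.

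Consider every labeling $a_0,a_1,b_0,b_1$ of a facet with $a_0,b_0\in S$ and $a_1,b_1\notin S$. There are $O(n^2/m^2)$ on average. Walk around $b_0b_1$, reading $a_0,a_1,\dots$ up to the next point $a_k$ of $S$. Similarly read $b_0,\dots,b_l$ around $a_0a_1$. Give up unless $3\le k,l\le2K+1$. Let $Q$ be the convex hull of the two sequences, and perform three tests in order.

(A) The points are distinct, and all border entries $F_{ij}$ are facets of $P$.

(B) All entries $F_{ij}$ are facets of $Q$.

(C) There is no tree edge $xy$ such that $y$ is beyond an inner entry containing $x$.

*The tests recognize grids.* Every grid passes them. Conversely, assume (A) and (B). The facets of $Q$ visible from an outside point form a connected set, and no point of $\operatorname{conv}P$ is beyond a border entry. So a point of $\operatorname{conv}P\setminus Q$ sees either only inner entries or no inner entry. Both conditions are open, so the alternative is constant on connected subsets of $\operatorname{conv}P\setminus Q$.

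If some inner entry is not a facet of $P$, the set $Y$ of vertices beyond inner entries is nonempty. Some tree edge $xy$ has $y\in Y$ and $x\notin Y$. This edge meets $Q$ at most in $x$, and by the above $x$ must be a vertex of $Q$. Points of the edge close to $x$ are beyond an inner entry containing $x$, and then so is $y$. Thus (C) fails.

*Cost of the tests.* Test (A) takes $O(K)$ look-ups.

Test (B) holds exactly when all the determinants

$$[a_ia_{i'}a_{i''}b_jb_{j+1}]\quad(i<i'<i''),\qquad[a_ia_{i+1}b_jb_{j'}b_{j''}]\quad(j<j'<j'')$$

have one sign. As in the usual convexity test for a polygon, it suffices to check the index triples $(0,1,i)$, $(0,i,i+1)$ and $(i-1,i,i+1)$. By (R), this takes time $O(K^{2-c})$.

In (C), the inner entries containing $x$ lie around at most two edges. Modulo either edge they are sides of a convex polygon, so one tree edge is checked by binary search. Such an $x$ is outside $S$ and belongs to a border facet containing one point of $S$. That facet, suitably labeled, determines the candidate. Hence $x$ occurs in $O(n/m)$ tests on average, and all tests (C) together take expected time $O((n^2/m)\log n)$.

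*The remaining facets.* The inner entries of an accepted grid form a connected component of the facets that miss $S$. Two such sets are equal or disjoint. Mark the $O(K)$ inner entries next to the border of each grid, and use the marks to discard duplicates. Then search outwards from the facets that meet $S$ (from any facet if $S$ is empty), without entering a marked facet. This lists all facets that are not inner entries of accepted grids.

Consider a $K$-central facet that misses $S$. It is an inner entry of an accepted grid if each of the four runs $a_{-K},\dots,a_{-1}$; $a_2,\dots,a_{K+1}$; $b_{-K},\dots,b_{-1}$; $b_2,\dots,b_{K+1}$ meets $S$. This fails with probability at most $4e^{-K/m}\le4/n$. By Theorem 1, the expected number of listed facets is

$$O(n^2/m+K^2n^{2-\varepsilon}+n)=O\big((n^2/m)\log^2n\big).$$

The same bound holds for the number of queries. By (Q) and concavity, the expected total time is

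$$O\big(n^{2+\gamma}(m^{-2/3}+m^{-c})\big)$$

for every $\gamma>0$. ∎

## 5. The Ball Avoidance Problem

Let $A$ be a tetrahedron, and let $B_i$ be the closed ball with center $p_i$ and radius $r_i\ge0$. Write

$$\varphi_i(x)=|x-p_i|^2-r_i^2=|x|^2-\ell_i(x),$$

where $\ell_i$ is affine. For a large $u_0$, consider the polytope

$$L=\{(x,u):\ x\in A,\ \max_i\ell_i(x)\le u\le u_0\}.$$

The input is in *general position* if no five of the $n+5$ bounding hyperplanes have a common point, finite or at infinity. Theorem 2 then applies to the polar of $L$, and gives a directory of the vertices of $L$. The lower facets of $L$ project to cells that tile $A$. A point in the cell of $B_i$ is uncovered exactly when $\varphi_i>0$ there.

**Theorem 3:** *There is an absolute constant $\varepsilon'>0$ such that, for a tetrahedron $A$ and $n$ balls in general position, the following can be done in expected time and space $O(n^{2-\varepsilon'})$.*

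1. *Find a point of $A$ that maximizes $\min_i\varphi_i$. This decides whether the balls cover $A$. For zero radii, it gives a largest empty ball with center in $A$.*
2. *If $A$ is not covered, construct a table from which independent uniform points of $A\setminus\bigcup B_i$ are generated in expected time $O(1)$ each.*

We first treat one tetrahedron $\Delta$, with vertices $v_1,\dots,v_4$, and one ball $B$, with function $\varphi$. Put $f_i=\varphi(v_i)$, $f_i^-=\max(0,-f_i)$ and $d_{ij}=|v_i-v_j|$. When $f_i>0$, define

$$\tau_{ij}=\frac{f_i}{f_i+f_j^-+d_{ij}^2},\qquad\Pi_i=\Big\{v_i+\sum_{j\ne i}\lambda_j(v_j-v_i):\ 0\le\lambda_j\le5\tau_{ij}\Big\}.$$

**Lemma 4:** *The parallelepipeds $\Pi_i$ cover $\Delta\setminus B$, and each has at least a fraction $20^{-3}$ of its volume in $\Delta\setminus B$.*

**Proof of Lemma 4:**

In barycentric coordinates,

$$\varphi=\sum_j\lambda_jf_j-\sum_{j<k}\lambda_j\lambda_kd_{jk}^2 .$$

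At a point of $\Delta$ with $\varphi>0$, let $i$ maximize $\lambda_if_i$. For $j\ne i$ we get $4\lambda_if_i>\lambda_i\lambda_j(f_j^-+d_{ij}^2)$, and hence $\lambda_j<5\tau_{ij}$.

Conversely, suppose that $0\le\lambda_j\le\tau_{ij}/4$ for all $j\ne i$. The point is then in $\Delta$. The second sum above is a variance, and is at most $\sum_j\lambda_jd_{ij}^2$. So

$$\varphi\ge f_i-\sum_{j\ne i}\lambda_j(f_i+f_j^-+d_{ij}^2)\ge f_i/4>0.\qquad∎$$

**Proof of Theorem 3:**

Call a number attached to an inner entry $F_{ij}$ *local* if it is a fixed semialgebraic function of $O(1)$ reals stored with $i$ and $O(1)$ reals stored with $j$. By (R), the inner entries whose number lies in a given interval can be written as a disjoint union of products. Listed facets are examined one at a time. Such a *pass* over the directory has expected cost

$$O\big((n^2/m)\log^2n+(n^2/m^2)K^{2-c}\big),$$

which is smaller than $n^2$ by a power of $n$. After a pass, we can draw uniformly from the facets found. Repeatedly drawing one whose number exceeds the current value finds the maximum in $O(\log n)$ passes on average.

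For part 1, maximize the convex function $|x|^2-u$ over $L$. The maximum is attained at a vertex, and the value at a vertex is local.

For part 2, choose a point in every proper face of $L$. Take the average of its vertices if it has at most four, and any fixed vertex of the face otherwise. Each chain vertex ⊂ edge ⊂ 2-face ⊂ lower facet gives four chosen points, which project to a tetrahedron $\Delta$. The nondegenerate ones tile $A$, and each lies in the cell of one ball. An *item* is one of the parallelepipeds of Lemma 4 for such a $\Delta$, and its weight $w$ is its volume. Every vertex of $L$ carries $24\cdot4$ possible items. Those that do not exist get weight zero.

These weights are local. A subset of an inner entry $F_{ij}$ that meets both sequences lies in at most four facets, all determined by $a_{i-1},\dots,a_{i+2}$ and $b_{j-1},\dots,b_{j+2}$. Every other subset lies in a listed facet, and its chosen point can be stored with $i$ or $j$. The chosen points belonging to a listed facet are found with $O(1)$ further queries and kept in a dictionary.

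Find the largest weight $w_{\max}$. Let $2^J$ be at least the number of items, with $J=O(\log n)$. Round each positive weight up to the nearest number $\hat w$ of the form $2^{-j}w_{\max}$, $0\le j\le J$. The total $\hat W$ of the rounded weights is at most $3\sum w$.

In $O(\log n)$ passes, we partition the items into products and single items on which $\hat w$ is constant. Give each class its total rounded weight, and build an alias table (Walker, 1977). The generator is as follows.

```
REPEAT
    Draw a class from the alias table, and an item uniformly from the class.
    Let Δ, B, w, ŵ be its tetrahedron, ball, weight and rounded weight.
    Generate X uniformly in its parallelepiped, and U uniformly in [0,1].
    k ← number of parallelepipeds of Δ that contain X.
    Accept ← [X ∈ Δ \ B and U ≤ w/(k ŵ)].
UNTIL Accept
RETURN X
```

An iteration takes constant time. At almost every uncovered point, the density of producing and accepting that point is $1/\hat W$, because each of the $k$ relevant items contributes

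$$\frac{\hat w}{\hat W}\cdot\frac1w\cdot\frac{w}{k\hat w}.$$

The output is thus uniform. By Lemma 4, the uncovered volume is at least $\sum w/(4\cdot20^3)$. The expected number of iterations is therefore at most $12\cdot20^3$. ∎

We end with the limits of the method. The balls are fixed in advance, and we do not treat updates. The constants furnished by Lemma 1 are poor, so that $\varepsilon$ is very small, and we make no claim of practical speed. The best exponent in Theorem 1 is unknown. It is at least $3/2$, since Nevo, Santos and Wilson (2016) constructed simplicial 4-polytopes with $\Omega(n^{3/2})$ edges of degree three.

## References

Agarwal, P. K., Matoušek, J.: On range searching with semialgebraic sets. Discrete Comput. Geom. *11*, 393–418 (1994).

Aurenhammer, F.: Power diagrams: properties, algorithms and applications. SIAM J. Comput. *16*, 78–96 (1987).

Chan, T. M.: Output-sensitive results on convex hulls, extreme points, and related problems. Discrete Comput. Geom. *16*, 369–387 (1996).

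Chan, T. M., Snoeyink, J., Yap, C.-K.: Primal dividing and dual pruning: output-sensitive construction of four-dimensional polytopes and three-dimensional Voronoi diagrams. Discrete Comput. Geom. *18*, 433–454 (1997).

Chazelle, B., Edelsbrunner, H., Guibas, L., Sharir, M.: Diameter, width, closest line pair, and parametric searching. Discrete Comput. Geom. *10*, 183–196 (1993).

Clarkson, K. L., Shor, P. W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. *4*, 387–421 (1989).

Devroye, L.: Grid methods in simulation and random variate generation. Computing *37*, 71–84 (1986).

Edelsbrunner, H., Pach, J.: Maximum Betti numbers of Čech complexes. Proc. 40th Symposium on Computational Geometry (2024).

Erickson, J.: New lower bounds for convex hull problems in odd dimensions. SIAM J. Comput. *28*, 1198–1214 (1999).

Erickson, J.: Dense point sets have sparse Delaunay triangulations. Discrete Comput. Geom. *33*, 83–115 (2005).

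Gowers, W. T., Long, J.: The length of an $s$-increasing sequence of $r$-tuples. Combin. Probab. Comput. *30*, 686–721 (2021).

Green, P. J., Sibson, R.: Computing Dirichlet tessellations in the plane. Comput. J. *21*, 168–173 (1978).

Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. *2*, 127–151 (1987).

Károlyi, G., Solymosi, J.: Almost disjoint triangles in 3-space. Discrete Comput. Geom. *28*, 577–583 (2002).

Lotwick, H. W.: Simulation of some spatial hard core models, and the complete packing problem. J. Statist. Comput. Simul. *15*, 295–314 (1982).

Matoušek, J.: Efficient partition trees. Discrete Comput. Geom. *8*, 315–334 (1992).

Nevo, E., Santos, F., Wilson, S.: Many triangulated odd-dimensional spheres. Math. Ann. *364*, 737–762 (2016).

Walker, A. J.: An efficient method for generating discrete random variables with general distributions. ACM Trans. Math. Software *3*, 253–256 (1977).
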